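# Undecidability of the apocalypse phenomenon in low-rank optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Projected projected-gradient descent (P²GD) can converge to a nonstationary matrix while its stationarity measure tends to zero, an event known as an *apocalypse*. Tavier asked for a criterion that identifies the initial points leading to this failure. We show that no algorithmic criterion covers all strongly convex quadratic objectives.

We consider P²GD in exact arithmetic, with initial step size $1$ and Armijo constant below $1/2$. For every rank bound $r\ge2$, we construct two such objectives, with rational coefficients, on symmetric matrices of a large but fixed order. The first has a Hessian arbitrarily close to the identity, yet it is undecidable whether a given rational initial point leads to an apocalypse or to the global minimizer. This construction also works for rectangular matrices, for every $r\ge1$. For the second, which is ill conditioned, no terminating algorithm separates even the interiors of the two basins of attraction.

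**Keywords:** low-rank optimization, projected projected-gradient descent, apocalypse, basin of attraction, counter machine, undecidability.

# Chapter 1. Introduction

Recovering a low-rank matrix from linear measurements leads to a least-squares problem under a rank constraint. Its most favourable instances have the form

$$\min_{X\in C}\ f(X):=\tfrac12\langle X-A,\,H(X-A)\rangle, \tag{1.1}$$

where $C$ is the set of symmetric, or rectangular, matrices of rank at most $r$, the target $A\in C$ has rank $r$, and $H$ is a positive-definite operator. The objective is strongly convex, and its unconstrained minimizer $A$ is feasible. This paper shows that the outcome of a standard method on such an instance can nevertheless be impossible to predict.

## 1.1 Earlier work and research question

### 1.1.1 Apocalypses and their remedies

The P²GD method of Schneider and Uschmajew [2] projects the negative gradient onto the tangent cone, takes a step, and truncates the rank. Levin, Kileel and Boumal [3] showed that it can follow an apocalypse. Hou, Li and Zhang [4] studied such limits for the Frobenius distance, which is the case $H=\mathrm{Id}$. For that objective on rectangular matrices, a unit step is noted in [3] to avoid them. When $H$ is close to the identity, Wei, Cai, Chan and Leung [7] proved that the variant with steepest-descent step sizes converges from a spectral initialization. Olikier, Gallivan and Absil [5] designed corrected methods whose accumulation points are stationary from any initialization.

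### 1.1.2 Predicting an iteration

Piecewise-affine maps can simulate Turing machines [8], [9], and analytic maps can have noncomputable basins of attraction [10]. In optimization, online gradient descent can encode polynomial-space computations [11]. We follow the same general strategy of simulation. The difficulty is that the iteration is imposed, and the only freedom is one convex quadratic.

### 1.1.3 Research question

Extending a manuscript of Olikier [6], Tavier [1] studied the set of initial points that lead to an apocalypse on symmetric matrices. For one Frobenius objective on $2\times2$ matrices, he proved that the gradient flow is trapped from the whole positive nappe of the double cone, except for one ray. His experiments show a basin of intricate shape at larger step sizes. He proposes to characterize the basin of the discrete method, to derive a practical criterion from it, and to treat other objectives and higher dimensions. We ask whether this programme can be completed for the class (1.1).

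## 1.2 Contributions

All results concern exact arithmetic, initial step size $1$, an Armijo constant $c<1/2$, and an arbitrary backtracking factor.

- **Undecidability next to the Frobenius distance.** For every $\varepsilon>0$, there is one rational instance with $\|H-\mathrm{Id}\|\le\varepsilon$ for which no algorithm decides whether a rational initial point leads to an apocalypse (Theorem 3.4 and Corollary 4.3). This holds for every $r\ge2$ on symmetric matrices and every $r\ge1$ on rectangular matrices. The runs involved never backtrack, so the computation is done by the two projections.

- **Inseparability of the interiors of the basins.** The obstruction is not confined to exceptional initial points. On symmetric matrices, for every $r\ge2$, there is one rational instance for which every terminating algorithm misclassifies a point that has a whole neighbourhood with the same outcome (Theorem 4.2 and Corollary 4.3). Its apocalypse basin is not semialgebraic, even up to a null set. Here $H$ is not close to the identity.

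To our knowledge, these are the first undecidability results for P²GD. The earlier counterexamples show that the method can fail, but leave open whether its failures can be recognized in advance.

## 1.3 Structure

Chapter 2 recalls the algorithm and the facts needed from computability theory. Chapter 3 builds the simulation. Chapter 4 connects it to two open trapping regions and draws the consequences.

# Chapter 2. Preliminaries

## 2.1 Notations

We write $S(n)$ for the real symmetric matrices of order $n$, and $S_r(n)$ and $S_{\le r}(n)$ for those of rank exactly $r$ and at most $r$. Matrices carry the Frobenius inner product and norm. The spectral norm is $\|\cdot\|_2$, the singular values are $\sigma_1\ge\sigma_2\ge\cdots$, and $X^\dagger$ is the pseudoinverse. Operators on matrices carry the induced norm, and are *rational* if they map rational matrices to rational matrices. Unless stated otherwise, $C=S_{\le r}(n)$, and interiors are relative to $C$.

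If $X\in S_r(n)$ and $Q$ is the orthogonal projector onto $\ker X$, the projection onto the tangent space at $X$ is

$$P_X(Z)=Z-QZQ .$$

It depends only on the action of $Z$ on $\operatorname{im}X$. At a rectangular matrix $M$, the two copies of $Q$ become the projectors onto $\ker M^\top$ and $\ker M$. The metric projection $P_C$ keeps $r$ eigenvalues of largest modulus, or $r$ largest singular values.

## 2.2 The P²GD algorithm and its basins

At $X\in C$, let $\Delta$ be a projection of $-\nabla f(X)$ onto the tangent cone $T_C(X)$. The stationarity measure is $s(X):=\|\Delta\|$, and $X$ is *stationary* if $s(X)=0$. In that case P²GD stops. Otherwise it tries $\tau=1,\beta,\beta^2,\dots$ and moves to the first $X_+\in P_C(X+\tau\Delta)$ such that

$$f(X_+)\le f(X)-c\,\tau\,s(X)^2. \tag{2.1}$$

This is [1, Algorithm 2] with $\underline\alpha=\bar\alpha=1$. We assume $\beta\in(0,1)$ and $c\in(0,1/2)$ throughout. Any other rational initial step size $\alpha$ gives the same iterates on $f/\alpha$.

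**Definition 2.1.** The *apocalypse basin* $\mathcal A$ is the set of $X_0\in C$ from which every run is infinite, converges to a nonstationary point, and satisfies $s(X_i)\to0$. The *basin of the minimizer* $\mathcal B$ is the set of $X_0\in C$ from which every run stops at $A$ or converges to $A$.

## 2.3 Regular steps and padding

For $X\in S_r(n)$, put $g(X):=P_X(\nabla f(X))=-\Delta$. The step from $X$ is *regular* if $Y=X-g(X)$ satisfies $\sigma_r(Y)>\sigma_{r+1}(Y)$ and (2.1) holds strictly for $\tau=1$. We use three facts.

**(F1) Stability.** Regularity is an open condition on $(X,H)$. The outcome of a regular step lies in $S_r(n)$ and depends smoothly on $(X,H)$, because of the spectral gap.

**(F2) Runs that avoid the singular set.** On a compact subset of $S_r(n)$, we have $P_C(X-\tau g)=X-\tau g+O(\tau^2\|g\|^2)$ uniformly for small $\tau$ [14]. The accepted step sizes are therefore bounded below. By (2.1), an infinite run in such a subset satisfies $s(X_i)\to0$.

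**(F3) Padding.** Consider an instance with rank bound $2$ on $S(n)$, and let $r>2$ and $\rho\ge1$. Embed $S(n)$ as the leading block of $S(n+r-2)$, and set $A_0=\operatorname{diag}(0,\rho I_{r-2})$. Replace $A$ by $A+A_0$, and extend $H$ by the identity on $S(n)^\perp$.

The objective and its gradient at $X+A_0$ are then those of the original instance at $X$. If $X$ has rank $2$, so is $g$. Hence a regular step $X\mapsto X_+$ with $\|X-g(X)\|_2<\rho$ becomes a regular step $X+A_0\mapsto X_++A_0$. If $0$ is nonstationary, so is $A_0$, since the tangent cone at $A_0$ contains $S_{\le2}(n)$.

## 2.4 Counter machines

A counter machine has counters $k_1,\dots,k_d\in\mathbb N$ and finitely many labelled instructions of three kinds:

- increment a counter and jump;
- test a counter, jump to one label if it is zero, and otherwise decrement it and jump to another;
- halt.

These machines compute all partial recursive functions [12]. We use the following consequence.

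**Theorem 2.2.** *Let $K_1,K_2\subseteq\mathbb N$ be disjoint recursively enumerable sets. There is a counter machine with initial label $0$ and halting labels $1$ and $2$ that behaves as follows on $(k,0,\dots,0)$. If $k\in K_h$, it halts at label $h$ with all counters zero. If $k\notin K_1\cup K_2$, it never halts.*

The sets $K_1$ and $K_2$ can be chosen *recursively inseparable*, meaning that no decidable set contains $K_1$ and avoids $K_2$ [13].

# Chapter 3. P²GD: simulation of counter machines

Fix $K_1$, $K_2$ and a machine given by Theorem 2.2. We rewrite its instructions as comparisons of norms, and then let rank truncation perform these comparisons.

## 3.1 Comparison programs

A *comparison program* has finitely many labels and a nonzero memory vector $m=(m_0,\dots,m_d)$. Each nonhalting label $p$ carries a diagonal matrix $L_p$ with positive rational diagonal entries, and two labels $p^+,p^-$ different from $p$. Its instruction is

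$$(p,m)\longmapsto\begin{cases}(p^+,L_pm)&\text{if }\|L_pm\|>\|m\|,\\ (p^-,m)&\text{if }\|L_pm\|<\|m\|.\end{cases} \tag{3.1}$$

**Lemma 3.1.** *The machine is simulated by a comparison program in which no tie occurs, the counters being represented by any positive multiple of $(1,2^{-k_1},\dots,2^{-k_d})$.*

*Proof.* To multiply $m$ unconditionally by a positive diagonal matrix, take for $L_p$ a multiple of that matrix whose diagonal entries exceed $1$. This implements increments and decrements. Multiplication by the identity can be inserted wherever a label would jump to itself.

To test counter $j$, let $L_p$ have the entry $1/2$ in position $0$, the entry $3/2$ in position $j$, and $1$ elsewhere on the diagonal. Then

$$\|L_pm\|^2-\|m\|^2=\tfrac14m_0^2\,(5\cdot4^{-k_j}-3),$$

which is positive if $k_j=0$ and negative otherwise. Let $p^+$ multiply by $L_p^{-1}$ and let $p^-$ decrement the counter, each followed by the required jump. ∎

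## 3.2 A rank-one iteration

### 3.2.1 Nodes

A *node* is a pair $(x,y)$ consisting of a left and a right vector in $\mathbb R^N$. A *new* vector is a standard basis vector not used before, and $N$ is the total number used.

For each label $p$, take new vectors $a_p,b_p$ and create the node $(a_p,b_p)$. If $p$ is nonhalting, also take new vectors $a_p',b_p',b_p''$ and create the nodes

$$(a_p',b_p),\qquad(a_p',b_p''),\qquad(a_p,b_p').$$

Next, build one *bridge* from $(a_p',b_p'')$ to $(a_{p^+},b_{p^+})$, and one from $(a_p,b_p')$ to $(a_{p^-},b_{p^-})$. A bridge from $(x_0,y_0)$ to $(x_3,y_3)$ has two intermediate nodes,

$$\begin{aligned}x_1&=20x_0+10x_3+u_1,&\qquad y_1&=20y_0+10y_3+b_p+v_1,\\ x_2&=10x_0+20x_3+u_2,& y_2&=10y_0+20y_3+v_2,\end{aligned}$$

where $u_1,u_2,v_1,v_2$ are new. The angle between consecutive left vectors, or consecutive right vectors, has squared cosine at least $400^2/(501\cdot502)>1/2$. All these angles are thus below $\pi/4$.

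The distinct left vectors are linearly independent, and so are the distinct right vectors. Left vectors are orthogonal to right vectors. The only pairs of distinct nodes that share a vector are

$$\{(a_p,b_p),(a_p',b_p)\},\qquad\{(a_p',b_p),(a_p',b_p'')\},\qquad\{(a_p,b_p),(a_p,b_p')\}. \tag{3.2}$$

For each bridge and $\nu=0,1,2$, define

$$R_\nu=x_{\nu+1}y_{\nu+1}^\top-(x_{\nu+1}-\theta_\nu x_\nu)(y_{\nu+1}-\vartheta_\nu y_\nu)^\top, \tag{3.3}$$

where $\theta_\nu=\|x_{\nu+1}\|^2/\langle x_\nu,x_{\nu+1}\rangle$ and $\vartheta_\nu=\|y_{\nu+1}\|^2/\langle y_\nu,y_{\nu+1}\rangle$.

The two terms of (3.3) have orthogonal column spaces and orthogonal row spaces. The norm of the second is that of the first multiplied by the tangents of the two angles, so it is strictly smaller. Expanding (3.3) gives

$$R_\nu=\vartheta_\nu(x_{\nu+1}-\theta_\nu x_\nu)y_\nu^\top+\theta_\nu x_\nu y_{\nu+1}^\top,\qquad\text{hence}\qquad x_0^\top R_0b_p=\theta_0. \tag{3.4}$$

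### 3.2.2 The operator

Let $\Lambda$ be a rational number larger than all entries of all the $L_p$. For $j=0,\dots,d$, write $\ell_j$ for the $j$th diagonal entry of $L_p$, and assign a matrix $Y_j(x,y)$ to each node as follows.

| Node $(x,y)$ | $Y_j(x,y)$ |
|---|---|
| $(a_p,b_p)$, $p$ nonhalting | $\ell_j\,a_p'b_p^\top+a_pb_p'^\top$ |
| $(a_p',b_p)$ | $\ell_j\,a_pb_p^\top+\Lambda\,a_p'b_p''^\top$ |
| $(a_p',b_p'')$ | $\Lambda R_0/\theta_0$, for the bridge starting there |
| $(a_p,b_p')$ | $R_0/\theta_0$, for the bridge starting there |
| $(x_\nu,y_\nu)$, $\nu=1,2$ | $R_\nu$ |
| $(a_h,b_h)$, $h=1,2$ | $0$ |

Each $Y_j(x,y)$ has the form $z_jy^\top+xv^\top$ with $v$ independent of $j$. Moreover, each pair in (3.2) satisfies

$$\langle Y_j(x,y),\tilde x\tilde y^\top\rangle=\langle Y_j(\tilde x,\tilde y),xy^\top\rangle. \tag{3.5}$$

Indeed, by the table and (3.4), the common values are $\ell_j$, $\Lambda$ and $1$, respectively.

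Complete the left vectors to a rational basis of $\mathbb R^N$, and do the same with the right vectors. The products $\tilde x\tilde y^\top$ then form a basis of $\mathbb R^{N\times N}$. Define a symmetric bilinear form on this basis by

$$\omega_j(xy^\top,\tilde x\tilde y^\top)=\langle Y_j(x,y),\tilde x\tilde y^\top\rangle$$

whenever $(x,y)$ is a node and $\tilde x=x$ or $\tilde y=y$. Set the remaining entries, unless forced by symmetry, to zero. Identity (3.5) makes this definition consistent.

Let $W_j$ be the rational self-adjoint operator representing $\omega_j$. At each node, the matrix $\Xi_j=W_j(xy^\top)-Y_j(x,y)$ satisfies

$$x^\top\Xi_j=0,\qquad\Xi_jy=0. \tag{3.6}$$

Finally, view a matrix in $\mathbb R^{(d+1)N\times N}$ as a stack of $d+1$ square blocks, and let $W$ act as $W_j$ on block $j$.

### 3.2.3 The simulation

The *state* with node $(x,y)$ and memory $m$ is the rank-one matrix $(m\otimes x)y^\top$, whose blocks are $m_jxy^\top$. With $\mathbf 1$ the all-ones vector, the initial and halting states are

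$$M^{(k)}=\big((1,2^{-k},1,\dots,1)\otimes a_0\big)b_0^\top,\qquad \bar M_h=(\mathbf 1\otimes a_h)b_h^\top .$$

**Proposition 3.2.** *Let $M_0=M^{(k)}$, and let $M_{i+1}$ be the best rank-one approximation of $P_{M_i}(WM_i)$. Until a halting node is reached, each $M_i$ is a state and $P_{M_i}(WM_i)$ satisfies $\sigma_1>\sigma_2$.*

*If $k\in K_h$, the sequence reaches a positive multiple of $\bar M_h$, and $P_{\bar M_h}(W\bar M_h)=0$. If $k\notin K_1\cup K_2$, it never reaches a halting node.*

*Proof.* Let $M=(m\otimes x)y^\top$. By (3.6), the stack of the blocks $m_j\Xi_j$ is normal at $M$. The stack of the blocks $m_jY_j(x,y)$ has the form $zy^\top+(m\otimes x)v^\top$, so it is tangent. It therefore equals $P_M(WM)$.

At a halting node this matrix vanishes. At any other node it is a sum of two rank-one terms with orthogonal column spaces and orthogonal row spaces, and truncation keeps the term of larger norm. There are three cases.

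- At $(a_p,b_p)$, it is $(L_pm\otimes a_p')b_p^\top+(m\otimes a_p)b_p'^\top$. The two norms are $\|L_pm\|$ and $\|m\|$, so truncation performs the comparison (3.1).
- At $(a_p',b_p)$, it is $(L_pm\otimes a_p)b_p^\top+\Lambda(m\otimes a_p')b_p''^\top$. The second term is kept, by the choice of $\Lambda$.
- At a node $(x_\nu,y_\nu)$ of a bridge, with $\nu\le2$, it is a positive multiple of $m\otimes R_\nu$. By (3.3), the term kept is a positive multiple of $(m\otimes x_{\nu+1})y_{\nu+1}^\top$.

Each instruction is thus executed in four or five iterations, up to a positive factor on $m$. Lemma 3.1 and Theorem 2.2 conclude the proof. ∎

The bridges overcome the symmetry of $W$. A move that changes only one vector creates a backward term of the same weight, which the next move must outweigh or absorb. Along a bridge both vectors change, so no backward term is forced and the program can loop.

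## 3.3 Undecidability next to the Frobenius distance

Let $r=2$. Write $\mathbb R^n=E_L\oplus E_R\oplus E'$, where $E_L=\mathbb R^{(d+1)N}$, $E_R=\mathbb R^N$, and $E'$ consists of further coordinates. Embed the states by

$$\iota(M)=\begin{bmatrix}0&M&0\\M^\top&0&0\\0&0&0\end{bmatrix}.$$

Let $\hat W$ equal $\iota W\iota^{-1}$ on the image of $\iota$, and zero on its orthogonal complement. We need two rational subspaces:

- $U_0\subseteq\mathbb R^n$ is the sum of the images of the $\iota(M)$, over all states $M$ at nonhalting nodes;
- $\mathcal S\subseteq S(n)$ is the span of these matrices, together with $\iota(\bar M_1)$ and $\iota(\bar M_2)$.

Since $c<1/2$, we can fix a rational $\delta>0$ so small that $\eta:=\delta\|W\|$ satisfies

$$\eta\le\tfrac12,\qquad 1-\eta-(1+\eta)\eta^2>2c(1+\eta)^2. \tag{3.7}$$

**Lemma 3.3.** *Let $A\in S_2(n)$ have its image in $E'$, and let $H$ be positive definite with*

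$$HS=S-\delta\hat WS\quad\text{for all }S\in\mathcal S,\qquad (HA)U_0=\{0\}. \tag{3.8}$$

*For every $\sigma>0$, the run from $X_0=\sigma\iota(M^{(k)})$ is $X_i=\sigma\delta^i\iota(M_i)$ until a halting node is reached. These steps are regular, and $\|X_{i+1}\|\le\|X_i\|/2$. If $k\notin K_1\cup K_2$, the run is an apocalypse with limit $0$.*

*Proof.* Let $X=\iota(M)$, where $M$ is a positive multiple of a nonhalting $M_i$. By (3.8), $P_X(HA)=0$. The projection formulas give $P_X\circ\iota=\iota\circ P_M$, so

$$Y:=X-g(X)=\delta\,\iota(P_M(WM)).$$

The nonzero eigenvalues of $\iota(M')$ are the nonzero singular values of $M'$ with both signs. By Proposition 3.2, $\sigma_2(Y)>\sigma_3(Y)$, and $X_+=P_C(Y)$ is the announced next point.

We have $\|X_+\|\le\|Y\|\le\eta\|X\|$ and $s(X)\le(1+\eta)\|X\|$. For $S\in\mathcal S$, the matrix $HS$ is orthogonal to $A$, so $f(S)-f(0)=\frac12\langle S,HS\rangle$. Hence

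$$f(X)-f(X_+)\ge\tfrac12\big(1-\eta-(1+\eta)\eta^2\big)\|X\|^2>c\,s(X)^2. \tag{3.9}$$

If no halting node is reached, then $X_i\to0$ and $s(X_i)\to0$. The origin is not stationary, since $T_C(0)=C$ and $\nabla f(0)=-HA\ne0$. ∎

**Theorem 3.4.** *Let $r\ge2$, $c\in(0,1/2)$ and $\varepsilon\in(0,1)$, and let $K\subseteq\mathbb N$ be recursively enumerable. There exist $n$, a rational instance of (1.1) on $S_{\le r}(n)$ with $\|H-\mathrm{Id}\|\le\varepsilon$, and rational matrices $X',X''$ such that the following holds for all $k\in\mathbb N$ and $\beta\in(0,1)$.*

*The point $X^{(k)}=X'+2^{-k}X''$ has rank $r$, and the run from it is unique and never backtracks. This run stops at $A$ if $k\in K$, and is an apocalypse if $k\notin K$.*

*The same holds on rectangular matrices of a suitable size, for every $r\ge1$.*

*Proof.* First let $r=2$, $K_1=K$ and $K_2=\emptyset$. Take $E'=\mathbb R^2$, let $A$ be minus the orthogonal projector onto $E'$, and set $H=\mathrm{Id}-\delta\hat W$ with $\eta\le\varepsilon$. Then $HA=A$, so (3.8) holds. Put $X^{(k)}=\iota(M^{(k)})$, which is affine in $2^{-k}$.

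Lemma 3.3 settles the case $k\notin K$. If $k\in K$, the run reaches a halting state, where $X-g(X)=0$. Estimate (3.9) still applies, so the next iterate is $0$. There, $-\nabla f(0)=A$ belongs to $T_C(0)$. The unit step leads to $A$, and is accepted because $c<1/2$.

For $r>2$, apply (F3) with a rational $\rho$ larger than every $\|X^{(k)}\|$. The last two steps of a halting run lead to $A_0$ and then to $A+A_0$, for the same reasons.

For rectangular matrices and $r=1$, use $\iota(M)=\operatorname{diag}(M,0)$, with one additional row and column, and $A=\operatorname{diag}(0,1)$. The argument is unchanged. Appending the block $\rho I_{r-1}$ gives every $r\ge1$. ∎

These instances are easy for projected gradient descent. Its unit step satisfies $\|X_+-A\|\le2\|(\mathrm{Id}-H)(X-A)\|\le2\varepsilon\|X-A\|$ from every point. The unpredictability thus comes from the additional projection of P²GD.

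# Chapter 4. Apocalypse basin: interior points

Theorem 3.4 does not exclude a criterion that is correct outside a negligible set. We now let the two halting labels lead to two open sets with opposite outcomes.

## 4.1 Two open trapping regions

The first region relies on the mechanism studied in [1] and [6]: a small positive eigenvalue would have to change sign for the run to reach the minimizer. Here this must be excluded for every trial step of the line search.

Let $X^*\succeq0$ have rank $r-1$, with nonzero eigenvalues at least $1$. Let $w,e\in\ker X^*$ be orthonormal, and set

$$D=ww^\top,\qquad G=ee^\top,\qquad A=X^*-G .$$

Assume that $H$ is self-adjoint and that, for some positive $\kappa,\mu,\bar\mu$,

$$HD=\kappa D,\qquad HG=G,\qquad \text{the spectrum of }H\text{ on }D^\perp\text{ lies in }[\mu,\bar\mu]. \tag{4.1}$$

In particular, $\mu\le1$. For $X\in C$, define

$$t=\langle X,D\rangle,\qquad V=X-X^*-tD,\qquad\Phi=\langle G,X\rangle+\tfrac12\langle V,HV\rangle .$$

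Then $f(X)-f(X^*)=\frac12\kappa t^2+\Phi$ and $\nabla f(X)=G+\kappa tD+HV$. Consider the open subsets of $C$

$$\begin{aligned}\Omega_1&=\{X\in S_r(n): X\succeq0,\ t>0,\ \Phi<\kappa t^2,\ f(X)-f(X^*)<\kappa/4\},\\ \Omega_2&=\{X\in C: f(X)<\kappa\}.\end{aligned}$$

**Lemma 4.1.** *There is $\kappa_0>0$, depending only on $\mu$, $\bar\mu$ and $c$, such that $\Omega_1\subseteq\mathcal A$ and $\Omega_2\subseteq\mathcal B$ whenever $\kappa<\kappa_0$.*

*Proof.* All implied constants depend only on $\mu$ and $\bar\mu$, and $\kappa$ is taken small enough for each estimate.

Let $X\in\Omega_1$. Then $t<1$, $\|V\|=O(\sqrt\kappa\,t)$ and $\sigma_r(X)\ge t/2$. Let $Q$ and $\Pi$ be the orthogonal projectors onto $\ker X$ and $\operatorname{im}X^*$, and put $\bar X=X^*+tD$. From $Q\bar X=-QV$ we obtain

$$\|Q\Pi\|\le\|V\|,\qquad\|Qw\|\le\|V\|/t,\qquad -QVQ=QV\bar X^\dagger VQ\succeq0. \tag{4.2}$$

The last matrix has norm at most $\|V\|^2/t$.

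*Step 1: no trial step changes a sign.* Put $q=e-Qe$. Since $\frac t2\|q\|^2\le\langle G,X\rangle<\kappa t^2$, we have $\|q\|^2\le2\kappa t$. Also $\|\Pi q\|=\|\Pi Qe\|\le\|V\|$.

Every $z\in\operatorname{im}X$ satisfies

$$\|(I-\Pi-D)z\|=\|(I-\Pi-D)VX^\dagger z\|=O(\sqrt\kappa)\|z\|. \tag{4.3}$$

Choose a unit vector $u\in\operatorname{im}X\cap\ker X^*$, which exists by a dimension count. By (4.3), $uu^\top=D+O(\sqrt\kappa)$.

Let $\chi=\langle q,u\rangle=\langle e,u\rangle$ and $z=q-\chi u$. Then $z\in\operatorname{im}X$, $\Pi z=\Pi q$ and $\|Dz\|=O(\sqrt\kappa)\|z\|$. Thus (4.3) gives $\|z\|\le2\|V\|$.

Since $P_X(G)=qe^\top+eq^\top-qq^\top$, it follows that, for all $\tau\in(0,1]$,

$$Y_\tau:=X-\tau g(X)=X^*+R+O(\sqrt\kappa\,t),\qquad R=t\,uu^\top-\tau\chi(ue^\top+eu^\top).$$

The matrix $R$ is supported on the plane $\operatorname{span}(u,e)\subseteq\ker X^*$. Its trace is $t-2\tau\chi^2\ge t/2$, and its quadratic form vanishes on the line of this plane orthogonal to $u$. Its eigenvalues on the plane are therefore $\lambda_+>0$ and $-\lambda_-\le0$, with

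$$\lambda_+-\lambda_-\ge t/2,\qquad\lambda_-\le2|\chi|\le1/2 .$$

Consequently, the $r$ largest eigenvalues of $X^*+R$ exceed the moduli of all the others by at least $t/2$. By Weyl's inequality, a positive margin remains for $Y_\tau$.

The quadratic form of $Y_\tau$ vanishes on $\ker X$, so $Y_\tau$ has at most $r$ positive eigenvalues. Hence $P_C(Y_\tau)$ is the positive part of $Y_\tau$. It is positive semidefinite of rank $r$, and $P_C(Y_\tau)\succeq Y_\tau$.

*Step 2: $t$ decreases slowly.* Using $G+\kappa tD\succeq0$ and (4.2),

$$\langle g(X),D\rangle=\kappa t-\langle\nabla f(X),QDQ\rangle\le\kappa t+\bar\mu\|V\|^3/t^2\le2\kappa t .$$

Let $\tau$ be the accepted step size, and mark the quantities at the next iterate with a subscript $+$. By Step 1, $t_+\ge\langle Y_\tau,D\rangle\ge(1-2\kappa\tau)t>0$.

*Step 3: the gradient controls $\Phi$.* In the same way,

$$\langle g(X),V\rangle=\langle\nabla f(X),V-QVQ\rangle\ge\langle G,X\rangle+\langle V,HV\rangle-\bar\mu\|V\|^3/t\ge\Phi .$$

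Since $\|V\|^2\le2\Phi/\mu$, this yields $s(X)^2\ge\mu\Phi/2$.

*Step 4: invariance.* Suppose $12\kappa\le c\mu$. By (2.1) and Steps 2 and 3,

$$\tfrac12\kappa t_+^2+\Phi_+\le\tfrac12\kappa t^2+\big(1-\tfrac12c\tau\mu\big)\Phi<\tfrac12(3-c\tau\mu)\kappa t^2\le\tfrac32\kappa t_+^2 .$$

So $\Phi_+<\kappa t_+^2$. As $f$ decreases, $X_+\in\Omega_1$.

*Step 5: convergence.* If $\Phi=0$, then $X=X^*+tD$ and $s(X)=\kappa t$. Together with Step 3, this shows that $\Omega_1$ contains no stationary point, so the run is infinite.

On $\Omega_1$, the gap $f-f(X^*)$ lies between $\frac12\kappa t^2$ and $\frac32\kappa t^2$. If its limit along the run were positive, the run would stay in a compact subset of $S_r(n)$. By (F2) and Step 3, it would accumulate at a stationary point $X^*+tD$ with $t>0$, which is impossible.

Hence $t\to0$ and $X_i\to X^*$. Moreover, $s(X_i)=O(\|q\|+t)\to0$. Since $-G\in T_C(X^*)$, we have $s(X^*)=1$. This proves $\Omega_1\subseteq\mathcal A$.

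*Step 6: the second region.* The set $\Omega_2$ is invariant. For $X\in\Omega_2$, write $X-A=tD+V'$ with $V'\perp D$, so that $\|V'\|^2<2\kappa/\mu$. Since $X$ has rank at most $r$,

$$\min(|t|,1)=\sigma_{r+1}(A+tD)\le\|V'\| .$$

Thus $|t|\le\|V'\|$, and $\Omega_2$ lies in a compact subset of $S_r(n)$. The identity $Q(X-A)Q=-Q(X-A)A^\dagger(X-A)Q$ gives

$$\langle g(X),X-A\rangle\ge\mu\|V'\|^2-O(\|V'\|^3)\ge\tfrac14\mu\|X-A\|^2 .$$

So $s(X)\ge\frac14\mu\|X-A\|$. By (F2), the run stops at $A$ or converges to it. ∎

## 4.2 From the halting states to the trapping regions

**Theorem 4.2.** *Let $r\ge2$ and $c\in(0,1/2)$, and let $K_1,K_2\subseteq\mathbb N$ be disjoint recursively enumerable sets. There exist $n$, a rational instance of (1.1) on $S_{\le r}(n)$, and rational matrices $X',X''$ such that the points $X^{(k)}=X'+2^{-k}X''$ have rank $r$ and, for every $\beta\in(0,1)$,*

$$k\in K_1\ \Longrightarrow\ X^{(k)}\in\operatorname{int}\mathcal A,\qquad\quad k\in K_2\ \Longrightarrow\ X^{(k)}\in\operatorname{int}\mathcal B .$$

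*Proof.* First let $r=2$, and keep the notation of Section 3.3. Take three standard basis vectors $o,w,e$ of $E'$, spanning a space $E_0$. Set $X^*=oo^\top$, and define $D,G,A$ as in Section 4.1.

We prescribe a finite path from each halting state to the corresponding region, and then find an operator $H$ that makes P²GD follow both paths.

*Step 1: leaving the origin.* For $h=1,2$, the image of $\iota(\bar M_h)$ is $U_h=\operatorname{span}(\xi_h,\zeta_h)$, where $\xi_h=\mathbf 1\otimes a_h\in E_L$ and $\zeta_h=b_h\in E_R$. By the linear independence of the node vectors, the sum $U=U_0\oplus U_1\oplus U_2$ is direct.

Choose $\xi_h^*\in E_L$ and $\zeta_h^*\in E_R$ with three properties:

- they are orthogonal to $U_0\oplus U_{3-h}$;
- $\langle\xi_h^*,\xi_h\rangle\ne0$ and $\langle\zeta_h^*,\zeta_h\rangle\ne0$;
- the four vectors are linearly independent modulo $U$.

To obtain them, take dual vectors in $U\cap E_L$ and $U\cap E_R$. Then add $\mathbf 1\otimes b_h\in E_L$ and $a_h\in E_R$, respectively, which are orthogonal to $U$.

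The tangent projection of $\xi_h^*\xi_h^{*\top}$ at $\iota(\bar M_h)$ is supported on the plane $\operatorname{span}(\xi_h,\xi_h^*)$, where it has positive trace and negative determinant. Its positive eigenvalue is thus strictly dominant, and we scale $\xi_h^*$ so that it equals $1$. The corresponding unit eigenvector $z_h$ is not parallel to $\xi_h$, because $\xi_h$ is mapped to a nonzero multiple of $\xi_h^*$. Treat $\zeta_h^*$ likewise to obtain $z_h'$, and set

$$\tilde B=\xi_1^*\xi_1^{*\top}+\zeta_1^*\zeta_1^{*\top}+\xi_2^*\xi_2^{*\top}-\zeta_2^*\zeta_2^{*\top},\qquad \bar Y_h=P_{\iota(\bar M_h)}(\tilde B).$$

Then $\tilde BU_0=\{0\}$ and $\sigma_2(\bar Y_h)>\sigma_3(\bar Y_h)$, with

$$P_C(\bar Y_1)=z_1z_1^\top+z_1'z_1'^\top,\qquad P_C(\bar Y_2)=z_2z_2^\top-z_2'z_2'^\top .$$

The images of these two matrices are in direct sum with each other and with $U\oplus E_0$.

*Step 2: two finite paths.* Call a pair $(Z,Z')$ in $S_2(n)$ *admissible* if

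$$\mathbb R^n=\operatorname{im}Z\oplus\ker Z'\qquad\text{and}\qquad\|\Theta Z'\Theta^\top\|_2<\sigma_2(Z'),$$

where $\Theta$ is the projector onto $\ker Z'$ along $\operatorname{im}Z$. In that case, put $Y(Z,Z')=Z'-\Theta Z'\Theta^\top$.

Since $\Theta^\top$ fixes each vector of $\ker Z$, this matrix is tangent at $Z$. Its second term is supported on $\ker Z'$, so it satisfies $\sigma_2>\sigma_3$ and projects onto $Z'$. This is the inverse of the projective retraction [15].

Admissibility is an open condition that holds when $Z=Z'$, and the matrices of $S_2(n)$ with a given inertia form a path-connected set. Hence there are finite chains of admissible pairs

$$\text{from }P_C(\bar Y_1)\text{ to }X^*+\tfrac12D,\qquad\text{and from }P_C(\bar Y_2)\text{ to }A .$$

Write each intermediate point as $F\operatorname{diag}(1,\pm1)F^\top$. Enlarge $E'$ by two coordinates for each such point, and add small multiples of these basis vectors to the two columns of $F$. The chains remain admissible.

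List their nonfinal points as $Z_1,\dots,Z_J$, with indices increasing along each chain. Now the sum

$$U\oplus E_0\oplus\operatorname{im}Z_1\oplus\dots\oplus\operatorname{im}Z_J \tag{4.4}$$

is direct. Let $Z_j^+$ be the successor of $Z_j$, and put $g_j=Z_j-Y(Z_j,Z_j^+)$.

*Step 3: interpolation.* If $\mathbb R^n=U'\oplus U''$, a symmetric matrix can be given any quadratic form on $U''$ without changing its action on $U'$. Its inner products with linearly independent matrices supported on $U''$ can therefore be assigned freely.

Let $\gamma_1,\dots,\gamma_J,\gamma$ be parameters. By (4.4), there is a symmetric $B$ that acts as $\tilde B$ on $U$ and satisfies

$$\langle B,D\rangle=0,\qquad\langle B,G\rangle=-1,\qquad\langle B,Z_j\rangle=\gamma_j,\qquad\langle B,A\rangle=\gamma .$$

On $\mathcal V_0=\mathcal S\oplus\operatorname{span}(D,G,A)$, define a linear map $\Gamma$ by

$$\Gamma S=S-\delta\hat WS\ \ (S\in\mathcal S),\qquad\Gamma D=0,\qquad\Gamma G=G,\qquad\Gamma A=B .$$

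The form $\langle\cdot,\Gamma\cdot\rangle$ is symmetric on $\mathcal V_0$. Indeed, $\langle A,G\rangle=-1$, the image of $\iota$ is orthogonal to $D,G,A$, and $\langle S,B\rangle=\langle S,\tilde B\rangle=0$ for $S\in\mathcal S$.

Extend $\Gamma$ to $\mathcal V=\mathcal V_0\oplus\operatorname{span}(Z_1,\dots,Z_J)$. By (4.4) again, we may let $\Gamma Z_j$ act as $B+g_j$ on $\operatorname{im}Z_j$, with

$$\langle\Gamma Z_j,S\rangle=\langle Z_j,\Gamma S\rangle\ \ (S\in\mathcal V_0),\qquad\langle\Gamma Z_j,Z_l\rangle=0\ \ (l\ne j).$$

The form remains symmetric, and $\langle Z_j,\Gamma Z_j\rangle=\gamma_j+\langle g_j,Z_j\rangle$.

This form is positive definite on $\mathcal S\oplus\mathbb RG$, and its entries between that space and the $Z_j$ do not depend on the parameters. For large $\gamma_j$, and then large $\gamma$, it is therefore positive definite on $\mathcal S\oplus\operatorname{span}(G,Z_1,\dots,Z_J,A)$.

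Let $(V_a)$ be a basis of this space, with Gram matrix $\mathsf M_{ab}=\langle V_a,\Gamma V_b\rangle$. As in multiple-secant updates [16], set

$$H_0=\sum_{a,b}(\mathsf M^{-1})_{ab}\,\Gamma V_a\,\langle\Gamma V_b,\cdot\rangle+P_{\mathcal V^\perp}.$$

This operator extends $\Gamma$ and is positive semidefinite with kernel $\mathbb RD$.

Let $f_0$ be the corresponding objective. Its gradient at $Z_j$ is $\Gamma Z_j-B$, whose tangent projection is $g_j$. Its values are

$$f_0(0)=\tfrac12\gamma,\qquad f_0(Z_j)=\tfrac12\big(\gamma-\gamma_j+\langle g_j,Z_j\rangle\big),\qquad f_0(X^*+\tfrac12D)=\tfrac12,\qquad f_0(A)=0 .$$

The matrices $g_j$ and $\bar Y_h$ do not depend on the parameters. Choosing $\gamma_1,\dots,\gamma_J,\gamma$ successively large, we make every step $Z_j\mapsto Z_j^+$ regular for $f_0$, and we ensure that

$$f_0(P_C(\bar Y_h))<f_0(0)-c\|\bar Y_h\|^2,\qquad h=1,2. \tag{4.5}$$

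*Step 4: a rational positive-definite operator.* The operator $H_0$ is self-adjoint and satisfies (3.8), $H_0D=0$ and $H_0G=G$. These are linear equations with rational coefficients, so their rational solutions are dense among their real solutions.

For a rational $\kappa>0$, take a rational solution $H_1$ with $\|H_1-H_0\|\le\kappa$, and put

$$H=H_1+\kappa D\langle D,\cdot\rangle .$$

For small $\kappa$, this operator is positive definite and satisfies (3.8). It also satisfies (4.1), with $\mu$ and $\bar\mu$ independent of $\kappa$.

Let $X$ be a positive multiple of $\iota(\bar M_h)$. By Proposition 3.2 and (3.8),

$$X-g(X)=P_X(HA)=\bar Y_h+O(\kappa).$$

By (4.5), the step from $X$ is regular when $\kappa$ and $\|X\|$ are small. By (F1), the run then follows the chain by regular steps, and arrives at a point $\hat X_h\in S_2(n)$ within $O(\kappa)$ of its end.

For $h=2$, we have $f(\hat X_2)=O(\kappa^2)$. For $h=1$, the point $\hat X_1$ is positive semidefinite, with $t=\frac12+O(\kappa)$ and $V=O(\kappa)$. Moreover,

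$$\langle G,\hat X_1\rangle=(Ve)^\top\hat X_1^\dagger(Ve)=O(\kappa^2).$$

Thus $\Phi=O(\kappa^2)$ and $f(\hat X_1)-f(X^*)=\kappa/8+O(\kappa^2)$. We can therefore fix $\kappa<\kappa_0$ such that $\hat X_h\in\Omega_h$ for both values of $h$.

*Step 5: conclusion.* Put $X^{(k)}=\sigma\iota(M^{(k)})$ with a small rational $\sigma>0$. The $M^{(k)}$ are bounded and norms decrease during the simulation. One value of $\sigma$ therefore makes every halting state that is reached small enough for Step 4.

If $k\in K_h$, then Lemma 3.3 and Step 4 lead from $X^{(k)}$ into the open set $\Omega_h$ by finitely many regular steps. By (F1), the same is true of all nearby points of $C$. Lemma 4.1 gives the result for $r=2$.

For $r>2$, the matrices $X-g(X)$ along these paths are bounded uniformly in $k$, so (F3) applies with one rational $\rho$. The padded instance satisfies (4.1), with $X^*+A_0$ in place of $X^*$, and $\hat X_h+A_0$ lies in its region $\Omega_h$. We conclude by applying (F1) and Lemma 4.1 to the padded instance. ∎

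## 4.3 Implications for criteria

**Corollary 4.3.** *Let $r\ge2$, $c\in(0,1/2)$ and $\beta\in(0,1)$.*

1. *For every $\varepsilon>0$, there is a rational instance with $\|H-\mathrm{Id}\|\le\varepsilon$ for which membership of a rational point in $\mathcal A$ is undecidable. This also holds on rectangular matrices for $r\ge1$.*
2. *There is a rational instance on $S_{\le r}(n)$ for which no algorithm that terminates on all rational points of $C$ accepts those in $\operatorname{int}\mathcal A$ and rejects those in $\operatorname{int}\mathcal B$.*
3. *For the instance of item 2, no semialgebraic set coincides with $\mathcal A$ almost everywhere on $S_r(n)$.*

*Proof.* For item 1, apply Theorem 3.4 to an undecidable $K$. For item 2, apply Theorem 4.2 to a recursively inseparable pair $K_1,K_2$.

For item 3, suppose that $\mathcal T\subseteq S_r(n)$ is such a set, and let $\mathcal T'$ be the closure of its interior in $S_r(n)$. A semialgebraic set differs from its interior by a null set. Hence $X^{(k)}\in\mathcal T'$ for $k\in K_1$, and $X^{(k)}\notin\mathcal T'$ for $k\in K_2$.

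The set $\mathcal T'$ is semialgebraic, so it meets the line $X'+\mathbb RX''$ in finitely many points and intervals. Therefore $\{k: X^{(k)}\in\mathcal T'\}$ is finite or cofinite. It is then a decidable set separating $K_1$ from $K_2$, a contradiction. ∎

# Conclusion

The description of the apocalypse basin sought in [1] cannot be extended to an algorithmic criterion for all strongly convex quadratics. With a unit initial step, an arbitrarily small perturbation of the Frobenius distance lets P²GD simulate any counter machine. On symmetric matrices, an ill-conditioned quadratic makes both outcomes of a halting computation stable under perturbation of the initial point. A terminating test therefore cannot, in general, identify exactly the runs that need a correction such as those of [5].

These results have definite limits. The dimension is large, and the objectives are built for the purpose. The neighbourhoods in Theorem 4.2 depend on $k$, and we give no lower bound on their size. Nothing is proved here about symmetric matrices of rank at most one, about the Frobenius distance itself, or about step sizes that are small compared with $1/\|H\|$. A criterion may still exist in those settings, in particular for the double-cone example of [1].

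# References

[1] A. Tavier, "Genericity of the apocalypse phenomenon in low-rank optimization," Master's thesis, École polytechnique de Louvain, UCLouvain, 2026.

[2] R. Schneider and A. Uschmajew, "Convergence results for projected line-search methods on varieties of low-rank matrices via Łojasiewicz inequality," *SIAM J. Optim.*, vol. 25, no. 1, pp. 622–646, 2015.

[3] E. Levin, J. Kileel, and N. Boumal, "Finding stationary points on bounded-rank matrices: A geometric hurdle and a smooth remedy," *Math. Program.*, vol. 199, pp. 831–864, 2023.

[4] T. Y. Hou, Z. Li, and Z. Zhang, "Asymptotic escape of spurious critical points on the low-rank matrix manifold," arXiv:2107.09207.

[5] G. Olikier, K. A. Gallivan, and P.-A. Absil, "Low-rank optimization methods based on projected projected-gradient descent that accumulate at Bouligand stationary points," *Math. Oper. Res.*, 2026, arXiv:2201.03962.

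[6] G. Olikier, "Stability of the apocalypses generated by P2GD on the set of order-two real symmetric singular matrices," unpublished manuscript, 2024, as described in [1].

[7] K. Wei, J.-F. Cai, T. F. Chan, and S. Leung, "Guarantees of Riemannian optimization for low rank matrix recovery," *SIAM J. Matrix Anal. Appl.*, vol. 37, no. 3, pp. 1198–1222, 2016.

[8] C. Moore, "Unpredictability and undecidability in dynamical systems," *Phys. Rev. Lett.*, vol. 64, pp. 2354–2357, 1990.

[9] P. Koiran, M. Cosnard, and M. Garzon, "Computability with low-dimensional dynamical systems," *Theoret. Comput. Sci.*, vol. 132, pp. 113–128, 1994.

[10] D. S. Graça and N. Zhong, "An analytic system with a computable hyperbolic sink whose basin of attraction is non-computable," arXiv:1409.1163.

[11] V. Chatziafratis, T. Roughgarden, and J. R. Wang, "On the computational power of online gradient descent," arXiv:1807.01280.

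[12] M. L. Minsky, *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

[13] H. Rogers, Jr., *Theory of Recursive Functions and Effective Computability*. McGraw-Hill, 1967.

[14] P.-A. Absil and J. Malick, "Projection-like retractions on matrix manifolds," *SIAM J. Optim.*, vol. 22, no. 1, pp. 135–158, 2012.

[15] P.-A. Absil and I. V. Oseledets, "Low-rank retractions: A survey and new results," *Comput. Optim. Appl.*, vol. 62, pp. 5–29, 2015.

[16] R. B. Schnabel, "Quasi-Newton methods using multiple secant equations," Tech. Rep. CU-CS-247-83, University of Colorado, Boulder, 1983.
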